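# THE WORST EXPECTED LOG-CONDITION NUMBER OF RANDOM CONIC SYSTEMS WITH UNIFORMLY ABSOLUTELY CONTINUOUS ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ matrix whose rows are drawn independently from a measure $\mu$ on the unit sphere, and let $\nu$ be the uniform measure. Hauser and Müller showed that the Goffin-Cheung-Cucker condition number $\mathscr C(A)$ has algebraic tails when $\mu\le K\nu^\alpha$ on all Borel sets, for some $\alpha\in(0,1]$. We determine how large $\mathscr C(A)$ can typically be under this hypothesis. For $m\ge2$, $n\ge3m$ and $7\le K\le e^n$, the supremum of $\mathrm E[\ln\mathscr C(A)]$ is $\ln m+\alpha^{-1}\ln(nK/m)$, up to an additive error bounded in terms of $\alpha$ alone. The lower bound comes from a measure whose density peaks on a suitably placed parallel of the sphere. The upper bound holds for all $n\ge2m$. For densities bounded by $K$ it reads $\ln(nK)+\mathscr O(1)$, whatever the dimension. Finally, we characterise the densities all of whose rearrangements make $\mathrm E[\ln\mathscr C(A)]$ finite. Among the classes $L\log^pL$, the threshold is $p=1/2$.

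**AMS subject classifications.** Primary 90C31, 60D05; secondary 90C05, 90C60.

**Key words.** Condition numbers, linear programming, random polytopes, anti-concentration, lower bounds.

## 1. Introduction

The conic feasibility problem for $A\in\mathbb R^{n\times m}$ asks which of the systems
$$Ax<0\qquad\text{and}\qquad A^{\mathrm T}y=0,\ y\ge0,\ y\ne0$$
is solvable. The Goffin-Cheung-Cucker number $\mathscr C(A)$ [4] is the inverse distance from $A$ to the matrices at which the answer changes. The interior-point method of [6] takes $\mathscr O(\sqrt{m+n}\,\ln((m+n)\mathscr C(A)))$ iterations, so for random input the main quantity of interest is $\mathrm E[\ln\mathscr C(A)]$.

Hauser and Müller [12] studied this problem for a very broad family of row distributions. Let $\nu$ be the uniform probability measure on $\mathrm S^{m-1}$. For $\alpha\in(0,1]$ and $K\ge1$, let $\mathscr M(\alpha,K)$ consist of the probability measures $\mu$ such that
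$$\mu(B)\le K\nu(B)^\alpha\quad\text{for all Borel sets }B\subseteq\mathrm S^{m-1}.$$
Their *smoothness parameter* of $\mu$ is the supremum of the $\alpha$ for which this holds with some $K$, or zero if there are none. For i.i.d. rows with smoothness parameter $\alpha>0$, they proved that $\mathrm P[\mathscr C(A)>t]=\mathscr O(t^{-\min(1,2\alpha)+\varepsilon})$ for every $\varepsilon>0$, and they gave examples limiting the exponent. These statements concern $t\to\infty$ with $n$, $m$ and $\mu$ fixed. The constants involve $\binom nm$, and the value of $t$ at which the decay begins is left undetermined.

This paper determines that value. Put
$$t_0:=m\left(\frac{nK}{m}\right)^{1/\alpha}.\tag{1.1}$$
Our main result is that, for $m\ge2$, $n\ge3m$ and $7\le K\le e^n$,
$$\ln t_0-\frac C\alpha\ \le\ \sup_{\mu\in\mathscr M(\alpha,K)}\mathrm E[\ln\mathscr C(A)]\ \le\ \ln t_0+\frac C\alpha\ln\frac2\alpha,\tag{1.2}$$
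where $C$ is an absolute constant; see Corollary 5.4 and Theorem 7.1. In this range, no analysis based on $\alpha$ and $K$ alone can improve on (1.2) by more than a constant depending on $\alpha$. The upper bound needs only $n\ge2m$. In particular, a density bounded by $K$ gives
$$\mathrm E[\ln\mathscr C(A)]\le\ln(nK)+C\qquad(n\ge2m).\tag{1.3}$$
We do not try to optimise the exponent of the far tail.

Hauser and Müller also showed that tails can be subalgebraic when the smoothness parameter is zero. Theorem 8.1 gives the exact condition on the distribution of the values of the density that keeps $\mathrm E[\ln\mathscr C(A)]$ finite.

The closest earlier bounds on the expectation concern special distributions. For $\mu=\nu$ and $n\ge m$, following work in [5], Bürgisser, Cucker and Lotz [2] proved $\mathrm E[\ln\mathscr C(A)]\le2\ln m+3.31$. Dunagan, Spielman and Teng [7] treated Renegar's number under Gaussian perturbations. Bürgisser and Amelunxen [1] combined that approach with [12] to handle radially symmetric densities on caps. For bounded densities, the dimensions enter their estimate as $12\ln n+17\ln m$. These smoothed analyses allow rows with different laws and exploit the shape of the density, so our results do not contain them.

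As in [1, 7], we use the fact that $A$ is nearly ill-posed only when a row is close to the boundary of a convex set determined by the other rows. Used directly, this loses a factor $\sqrt m$ (Proposition 5.2). To recover it, we show that the dual weights are spread over about $m$ rows, so that the margin of the system drifts quickly as rows are added. The probability of feasibility, on the other hand, changes slowly. Together these facts prevent the margin from concentrating near zero.

Several tools are adapted from elsewhere. The counting of active sets in Lemma 4.1 comes from the theory of random convex programs [3, 8, 10]; see also [16]. Lemma 4.2 is a Crofton argument that uses the Gaussian rotation of Maurey and Pisier. Lemma 4.3 is an inequality of Kashin-Garnaev-Gluskin type [9, 13], with weighted sparsity as in [14] and decoupling as in [15]. The extremal measure of Section 6 modifies the construction in [12, Theorem 8.6].

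## 2. Notation

Throughout, $m\ge2$. The rows $a_1,\dots,a_n$ of $A$ are i.i.d. with law $\mu$, and $f=d\mu/d\nu$. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a subset of $\mathbb R$, $\gamma$ for the standard Gaussian measure on $\mathbb R^m$, and $\ln_+=\max(\ln,0)$. The expectation of $X$ restricted to an event $W$ is $\mathrm E[X;W]$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$. We set $0\cdot\infty=0$.

## 3. Condition Numbers and Margins

For unit rows, the definition in [4] is equivalent to
$$\mathscr C(A)=|\rho(A)|^{-1},\qquad\rho(A):=\max_{|u|=1}\min_i\langle a_i,u\rangle .$$
We modify the margin $\rho$ in two ways, each of which costs only a constant factor.

First, we give the rows random lengths. Let $X_i=R_ia_i$, where the $R_i$ are independent of each other and of the rows, and have the $\chi_m$ law conditioned on $[\sqrt m/2,2\sqrt m]$. This interval has probability at least $1/5$, by the Markov and Chernoff bounds. Hence $X_i$ has a density $p$ with respect to $\gamma$ that satisfies
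$$p(x)\le5f(x/|x|).\tag{3.1}$$

Second, we replace the sphere of test vectors by the boundary of a polytope. Let $\mathscr N$ be a $\frac12$-net of $\mathrm S^{m-1}$ with at most $5^m$ points, and put
$$\mathscr U:=\{u:\max_{e\in\mathscr N}\langle e,u\rangle=1\},\qquad Z(x_1,\dots,x_n):=\max_{u\in\mathscr U}\min_i\langle x_i,u\rangle .$$
Then $1\le|u|\le2$ on $\mathscr U$, and $\mathscr U$ is the union of the compact convex sets $F_e=\{u\in\mathscr U:\langle e,u\rangle=1\}$.

Extend the sample to an infinite i.i.d. sequence and write $Z_n=Z(X_1,\dots,X_n)$. This is nonincreasing in $n$ and has the same sign as $\rho(A)$, and
$$|Z_n|\le4\sqrt m/\mathscr C(A).\tag{3.2}$$
The function $Z$ is Lipschitz, so it is almost surely differentiable at $(X_1,\dots,X_n)$.

**Lemma 3.1.** *At a point where $Z$ is differentiable, the weights $\lambda_i:=|\nabla_{x_i}Z|$ satisfy*
$$\sum_i\lambda_i\ge1,\qquad\Big|\sum_i\lambda_ix_i\Big|\le2|Z|.$$

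*Proof.* Let $u$ be a maximiser. Testing with $u$ shows that the derivative of $Z$ in a direction $(h_1,\dots,h_n)$ is at least $\min_i\langle h_i,u\rangle$. A linear form with this property is a convex combination of the $\langle h_i,u\rangle$. Hence $\nabla_{x_i}Z=\lambda_iu/|u|$ and $\sum_i\lambda_i=|u|\ge1$.

Let $M$ be a matrix of operator norm one and let $\varepsilon>0$ be small. For $v\in\mathscr U$ we have $(I+\varepsilon M^{\mathrm T})v=r(v)v'$, where $v\mapsto v'$ is a bijection of $\mathscr U$ and $|r(v)-1|\le2\varepsilon$. Replacing every $x_i$ by $(I+\varepsilon M)x_i$ therefore changes $Z$ by at most $2\varepsilon|Z|$. Differentiating gives $\langle M\sum_i\lambda_ix_i,u/|u|\rangle\le2|Z|$. Now maximise over $M$. □

For a finite nonempty sample $\xi$, let $z_\xi=Z(\xi)$. Let $u_\xi$ be the lexicographically largest maximiser in the first $F_e$ that contains a maximiser. Define
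$$V_\xi:=\{x:\langle x,u_\xi\rangle<z_\xi\},\qquad\zeta_\xi(x):=Z(\xi,x),\qquad\lambda_\xi(x):=|\nabla\zeta_\xi(x)|,$$
with $\lambda_\xi=0$ where the gradient does not exist.

**Lemma 3.2.** *Suppose that $\lambda_\xi(x)>0$, and let $u$ be a maximiser for $(\xi,x)$. Then $x\in V_\xi$, $\langle x,u\rangle=\zeta_\xi(x)$, and $\nabla\zeta_\xi(x)$ is a positive multiple of $u$. Moreover, if $\zeta_\xi(x')=\zeta_\xi(x)<\langle x',u\rangle$, then $\lambda_\xi(x')=0$.*

*Proof.* Outside $V_\xi$, the function $\zeta_\xi$ attains its global maximum $z_\xi$. This gives the first claim. For all $y$ we have
$$\zeta_\xi(y)\ge\min(\zeta_\xi(x),\langle y,u\rangle).$$
Thus $x'$ is a local minimiser, which gives the last claim. Taking $x'=x$ gives the second. Finally, the displayed inequality shows that $\langle\nabla\zeta_\xi(x),h\rangle\ge0$ whenever $\langle h,u\rangle\ge0$, which gives the third. □

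## 4. Three Probabilistic Estimates

The first estimate says that a new row is rarely a violator, and that feasibility is lost gradually.

**Lemma 4.1.** *Let $n\ge3m/2$ and $\xi=(X_1,\dots,X_n)$. Then*

*i) $\mathrm P[X_{n+1}\in V_\xi]\lesssim m/n$,*

*ii) $\mathrm P[Z_{n+1}\le0<Z_n]\lesssim\sqrt m/n$.*

*Proof.* Fix a nonempty compact convex set $F$ with $0\notin F$. For a finite nonempty index set $S$, let $(z_S,u_S)$ be the lexicographically largest point of
$$\{(z,u)\in\mathbb R\times F:\ z\le\langle X_i,u\rangle\ \ (i\in S)\}.$$
Let $(z,u)$ be this point for $\{1,\dots,n\}$. Let $k$ be the number of active constraints, and let $v$ be the mass that the law of $X_1$ gives to $\{x:\langle x,u\rangle<z\}$. Almost surely $1\le k\le m$, because no $m+1$ sample points lie on an affine hyperplane.

By convexity, deleting inactive constraints does not change the optimum. So the active set equals $S$ if and only if, at $(z_S,u_S)$, the constraints in $S$ are active and all others are strictly satisfied. It follows that for every $n\ge m$ the law of $(k,z,v)$ has the form
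$$P_n=\binom nk(1-v)^{n-k}\,Q,\tag{4.1}$$
with a measure $Q$ that does not depend on $n$.

i) Put $r=\lfloor(n-m+1)/2\rfloor\ge n/6$. By (4.1),
$$\int e^{rv}dP_n\le\int(1-v)^{-r}dP_n\le\int\frac{\binom nk}{\binom{n-r}k}\,dP_{n-r}\le2^m.$$
Apply this to each $F_e$, and call the resulting variables $v_e$. Jensen's inequality gives $\mathrm E[\max_ev_e]\le r^{-1}\ln(10^m)\lesssim m/n$. The mass of $V_\xi$ is one of the $v_e$, so i) follows.

ii) By (4.1), $dP_{n+1}/dP_n=(n+1)(1-v)/(n+1-k)$, and
$$\left(\frac{dP_{n+1}}{dP_n}\right)^2=\frac{dP_{n+2}}{dP_n}\left(1+\frac{k}{(n+2)(n+1-k)}\right).$$
So $dP_{n+1}/dP_n$ has variance at most $3m/n^2$ under $P_n$. Therefore
$$P_n[z>0]-P_{n+1}[z>0]\le\sqrt{3m}/n.$$
Take $F=\{u:u_m=1,\ |u|\le R\}$ and let $R\to\infty$. We find that, with probability at most $\sqrt{3m}/n$, the system $\langle X_i,u\rangle>0$, $u_m=1$ is solvable for $n$ rows and unsolvable for $n+1$. The same holds with $u_m=-1$. Since $Z_n>0$ if and only if one of these two systems is solvable, ii) follows. □

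The second estimate bounds the level surfaces of $\zeta_\xi$. Its part ii) shows that they lie mostly in a region that does not depend on the sample.

**Lemma 4.2.** *Let $\xi$ be a random sample, and let $I=I(\xi)\subseteq[-\frac18,\frac18]$ be an interval of length at most $\eta$. Put*
$$\sigma(x):=\mathrm E[\lambda_\xi(x);\zeta_\xi(x)\in I],\qquad q(x):=\mathrm P[x\in V_\xi].$$
*Then, for all unit vectors $w$, all $t\ge0$ and all $\vartheta>0$,*

*i) $\int_{\langle x,w\rangle\ge t}\sigma\,d\gamma\lesssim\eta e^{-t^2/2}$, and in particular $\int\sigma\,d\gamma\lesssim\eta$,*

*ii) $\int_{q\le\vartheta}\sigma\,d\gamma\lesssim\eta\vartheta$.*

*Proof.* Let $B$ be the domain of integration. Let $x,y$ be standard Gaussian vectors, independent of each other and of $\xi$, and put $\Gamma(s)=x\cos s+y\sin s$. Write $\omega=\nabla\zeta_\xi/\lambda_\xi$ and $\omega_0=u_\xi/|u_\xi|$. Let $\Theta$ be the set of angles $s$ at which
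$$\Gamma(s)\in B,\quad\zeta_\xi(\Gamma(s))\in I,\quad\lambda_\xi(\Gamma(s))>0,\quad|\langle\Gamma'(s),\omega(\Gamma(s))\rangle|\ge\tfrac14,\quad|\langle\Gamma'(s),\omega_0\rangle|\ge\tfrac14 .$$

We claim that $\zeta_\xi\circ\Gamma$ takes each value at most eight times on $\Theta$. Let $s\in\Theta$, evaluate $\omega$ at $\Gamma(s)$, and put $a=\langle\Gamma(s),\omega\rangle$ and $b=\langle\Gamma'(s),\omega\rangle$. Lemma 3.2 gives $|a|\le\frac18<|b|$. If $b>0$, then
$$\langle\Gamma(s+s'),\omega\rangle=a\cos s'+b\sin s'>a\qquad(0<s'<\pi/2).$$
By the last part of Lemma 3.2, the same value does not recur in $\Theta\cap(s,s+\pi/2)$. So it occurs at most four times with $b>0$. By symmetry it occurs at most four times with $b<0$.

The area formula for Lipschitz functions now gives
$$\int_\Theta|(\zeta_\xi\circ\Gamma)'|\,ds\le8\eta\,\mathbf 1\{|\Theta|>0\}.$$
For each $s$, the pair $(\Gamma(s),\Gamma'(s))$ has the law of $(x,y)$. Given $\xi$ and $\Gamma(s)$, the last two conditions defining $\Theta$ hold with probability at least $3/5$. Taking expectations, we obtain
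$$\int_B\sigma\,d\gamma\lesssim\eta\,\mathrm P[|\Theta|>0].\tag{4.2}$$

i) If $\Gamma$ meets $B$, then $\langle x,w\rangle^2+\langle y,w\rangle^2\ge t^2$. This has probability $e^{-t^2/2}$.

ii) Suppose that $\Theta\ne\emptyset$. Then $z_\xi\ge-\frac18$, and the sinusoid $\langle\Gamma,\omega_0\rangle$ has amplitude at least $\frac14$. Hence $J=\{s:\Gamma(s)\in V_\xi\}$ is an arc of length at least $2\pi/3$. By Lemma 3.2 it contains $\Theta$.

Condition on $\Gamma$, and cut the circle into four quarters. Since $J$ is longer than a quarter, it contains a segment that joins some $s\in\Gamma^{-1}(B)$ to an endpoint of its quarter. Fix the quarter and the endpoint. The events that $J$ contains such a segment are nested as $s$ varies, and each has probability at most $q(\Gamma(s))\le\vartheta$. Their union therefore has probability at most $\vartheta$. Thus $\mathrm P[|\Theta|>0]\le8\vartheta$, and (4.2) applies. □

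The third estimate says that an approximate linear dependence must spread its coefficients over many vectors. Its proof is given in the appendix.

**Lemma 4.3.** *Let $(X_i,\ell_i)$, $i\le n$, be any independent pairs, with $X_i$ in a Euclidean space, $|X_i|\ge\sqrt m/2$ and $\ell_i\in[1,\infty]$. Suppose that*
$$\sum_i\mathrm E\big[e^{-\ell_i^2};\langle X_i,w\rangle\ge t\big]\le C_0me^{-t^2/2}\qquad(|w|=1,\ t\ge0).$$
*Then, with probability at least $1-e^{-c_1m}$, every $\lambda\in\mathbb R^n_+$ satisfies*
$$\sqrt m\,|\lambda|\le C_1\Big(\Big|\sum_i\lambda_iX_i\Big|+\sum_i\lambda_i\ell_i\Big).\tag{4.3}$$
*Here $c_1,C_1>0$ depend only on $C_0$.*

## 5. Tail Events in All Dimensions

The upper bound in (1.2) follows from an inequality that holds for every density.

**Theorem 5.1.** *For $n\ge2m$ and all $L,t>0$,*
$$\mathrm P[\mathscr C(A)>t]\lesssim\left(\frac{nL}t\right)^{1/4}+\frac nm\int\ln_+\frac fL\,d\mu .$$

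We deduce it from two propositions, which are proved afterwards. Given $\delta>0$, let $\varphi$ be the nearest-point map from $\mathbb R$ onto $[-\delta,\delta]$, and put
$$\Delta_j:=\mathrm E[\varphi(Z_{j-1})-\varphi(Z_j)].$$
These numbers are nonnegative and their sum is at most $2\delta$.

**Proposition 5.2.** *For $n\ge2$ and all $L,t>0$,*
$$\mathrm P[\mathscr C(A)>t]\lesssim\sqrt m\,\frac{nL}t+\big(n\mu(f>L)\big)^2 .$$

**Proposition 5.3.** *For $n\ge1+3m/2$, $L>0$, $0<\delta\le\frac18$ and $0<\tau\le1$,*
$$\mathrm P[|Z_n|\le\delta]\lesssim e^{-cm}+\sqrt\tau+\frac{n^2L\Delta_n}{\tau m}+\frac nm\int\ln_+\frac fL\,d\mu .$$

*Proof of Theorem 5.1.* Write $\beta=nL/t$, and let $h$ be the second term in the theorem. If $L<\frac12$, then $h\ge2\ln2$, because $\int\ln f\,d\mu\ge0$. We may therefore assume that $L\ge\frac12$ and $\beta\le\frac1{64}$. Then $\delta:=4\sqrt m/t\le\frac18$. We first show that
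$$\mathrm P[\mathscr C(A)>t]\lesssim\beta^{1/4}+h+e^{-cm}.\tag{5.1}$$
This is trivial for $m<64$, so let $m\ge64$.

Put $r=\lfloor\beta^{1/4}n/\sqrt m\rfloor\le n/8$. By the pigeonhole principle there are $j_-\in[n-r,n]$ and $j_+\in[n,n+r]$ with
$$\Delta_{j_\pm}\le\frac{2\delta}{r+1}\le\frac{8m}{\beta^{1/4}nt}.$$
Proposition 5.3 with $\tau=\beta^{1/2}$ gives $\mathrm P[|Z_{j_\pm}|\le\delta]\lesssim\beta^{1/4}+h+e^{-cm}$.

By (3.2), $\mathscr C(A)>t$ implies $|Z_n|\le\delta$. Since $Z_{j_+}\le Z_n\le Z_{j_-}$, one of the following must then hold:
$$|Z_{j_-}|\le\delta,\qquad|Z_{j_+}|\le\delta,\qquad Z_{j_+}\le0<Z_{j_-}.$$
By Lemma 4.1 ii), the third event has probability $\lesssim r\sqrt m/n\le\beta^{1/4}$. This proves (5.1).

It remains to remove the term $e^{-cm}$. Since $n\mu(f>eL)\le mh$, Proposition 5.2 gives $\mathrm P[\mathscr C(A)>t]\lesssim\sqrt m\beta+m^2h^2$. The theorem follows because
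$$\min\big(e^{-cm},\sqrt m\beta+m^2h^2\big)\le e^{-cm/2}\big(m^{1/4}\beta^{1/2}+mh\big)\lesssim\beta^{1/4}+h.\qquad\square$$

*Proof of Proposition 5.2.* If $L<\frac12$, then $\mu(f>L)\ge\frac12$ and the bound is trivial. So assume $L\ge\frac12$. We may then also assume $\delta:=4\sqrt m/t\le\frac18$.

The probability that two or more rows have $f(a_i)>L$ is at most $(n\mu(f>L))^2$. Suppose that at most one does, and that $|Z_n|\le\delta$. Let $\Sigma$ be the sum of the weights $\lambda_i$ over the rows with $f(a_i)\le L$. By Lemma 3.1, the weight of an exceptional row satisfies $\lambda_i\sqrt m/2\le2\delta+2\sqrt m\,\Sigma$, and so is at most $\frac12+4\Sigma$. The total weight is at least one, so $\Sigma\ge\frac1{10}$.

Let $\xi=(X_1,\dots,X_{n-1})$. Exchangeability, (3.1) and Lemma 4.2 i) give
$$\mathrm E[\Sigma;|Z_n|\le\delta]\le5nL\int\mathrm E[\lambda_\xi(x);|\zeta_\xi(x)|\le\delta]\,\gamma(dx)\lesssim nL\delta .$$
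Now apply Markov's inequality and (3.2). □

*Proof of Proposition 5.3.* Put
$$\Lambda=5nL,\qquad g=np,\qquad g_\Lambda=\min(g,\Lambda),\qquad G=\max(1,g/\Lambda).$$
Then $g=Gg_\Lambda$, and (3.1) gives
$$\int g\ln G\,d\gamma\le n\int\ln_+(f/L)\,d\mu.\tag{5.2}$$

*Step 1: construction of the $\ell_i$.* Let $\xi=(X_1,\dots,X_{n-1})$ and $D_\xi(x)=\varphi(z_\xi)-\varphi(\zeta_\xi(x))\ge0$. Define
$$\sigma_\eta(x):=\mathrm E\big[\lambda_\xi(x);\ |\zeta_\xi(x)|\le\delta,\ \Lambda D_\xi(x)\le\eta\big],\qquad s:=\sum_{j\ge1}j^{-3}\sigma_j .$$
Given $\xi$, the two conditions confine $\zeta_\xi(x)$ to an interval of length at most $\eta/\Lambda$. Lemma 4.2 therefore yields
$$\Lambda\int\sigma_\eta\,d\gamma\lesssim\eta,\qquad\Lambda\int_{\langle x,w\rangle\ge t}s\,d\gamma\lesssim e^{-t^2/2},\qquad\Lambda\int_{q\le\vartheta}s\,d\gamma\lesssim\vartheta.\tag{5.3}$$
Lemma 4.1 i) says that $\int qg\,d\gamma\lesssim m$. Consequently,
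$$\int_{ms\le\vartheta}s\,g_\Lambda\,d\gamma\le\Lambda\int_{q\le\sqrt\vartheta}s\,d\gamma+\frac\vartheta m\int_{q>\sqrt\vartheta}g\,d\gamma\lesssim\sqrt\vartheta.\tag{5.4}$$

Let $k(x)$ be the least positive integer with $ms(x)\ge e^{-k(x)}$, and let $k(x)=\infty$ if $s(x)=0$. Set
$$\ell(x)^2:=k(x)+\ln G(x).$$
Write $k_i,G_i,\ell_i$ for the values of these deterministic functions at $X_i$. We have $e^{-\ell^2}g=e^{-k}g_\Lambda\le m\Lambda s$. By (5.3), Lemma 4.3 applies with an absolute constant $C_0$. Hence (4.3) holds with probability at least $1-e^{-cm}$.

*Step 2: a partition of the rows.* Let $W=\{|Z_n|\le\delta\}$, and let $\xi_i$ be the sample $(X_1,\dots,X_n)$ with $X_i$ deleted. The weights of Lemma 3.1 are $\lambda_i=\lambda_{\xi_i}(X_i)$. Put $D_i=D_{\xi_i}(X_i)$, so that $\mathrm E[D_i]=\Delta_n$. All $\sigma_j$ vanish on $\{s=0\}$. So, almost surely on $W$, we have $\lambda_i=0$ whenever $k_i=\infty$.

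Define
$$J:=\{i:\ \ln G_i>k_i/8\ \text{ or }\ \Lambda D_i>\tau k_i\},\qquad N:=\sum_{i\in J}\ell_i^2,\qquad T':=\sum_{i\notin J}\lambda_i\ell_i .$$
For $i\in J$ we have $\ell_i^2\le9\ln G_i+2\Lambda D_i/\tau$. Thus
$$\mathrm E[N]\le9\int g\ln G\,d\gamma+\frac{2\Lambda n\Delta_n}\tau.\tag{5.5}$$
For $i\notin J$ we have $\ell_i^2\le2k_i$ and $G_i\le e^{k_i/8}$. By exchangeability,
$$\mathrm E[T';W]\le\sum_{j\ge1}\sqrt{2j}\,e^{j/8}\int_{k(x)=j}\sigma_{\tau j}\,g_\Lambda\,d\gamma .$$
By (5.3), the $j$th integral is $\lesssim\tau j$. It is also $\lesssim j^3e^{-j/2}$. For $j=1$ this follows from the first bound. For $j\ge2$ it follows from (5.4), because $\sigma_{\tau j}\le j^3s$ and $ms<e^{1-j}$ on the domain of integration. Taking the geometric mean of the two bounds, we get
$$\mathrm E[T';W]\lesssim\sqrt\tau\sum_{j\ge1}j^{5/2}e^{-j/8}\lesssim\sqrt\tau.\tag{5.6}$$

*Step 3: one of $N$ and $T'$ is large.* Suppose that $W$ and (4.3) hold, and let $T=\sum_i\lambda_i\ell_i$. This is almost surely finite. By Lemma 3.1, $T\ge1$ and $|\sum_i\lambda_iX_i|\le2\delta\le T$. So (4.3) gives $|\lambda|\le2C_1T/\sqrt m$, and the Cauchy-Schwarz inequality gives
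$$T\le T'+|\lambda|\sqrt N\le T'+2C_1T\sqrt{N/m}.$$
This forces $T'\ge\frac12$ or $N\ge m/(16C_1^2)$. Hence
$$\mathrm P[W]\le e^{-cm}+2\,\mathrm E[T';W]+16C_1^2\,\mathrm E[N]/m.$$
Substituting (5.2), (5.5) and (5.6) completes the proof. □

**Corollary 5.4.** *Let $n\ge2m$ and $\mu\in\mathscr M(\alpha,K)$, and let $t_0$ be as in (1.1). Then*
$$\mathrm P[\mathscr C(A)>t_0y^2]\lesssim y^{-1/4}+\alpha^{-1}y^{-\alpha}\quad(y>1),\qquad\mathrm E\Big[\ln_+\frac{\mathscr C(A)}{t_0}\Big]\lesssim\frac1\alpha\ln\frac2\alpha .$$

*Proof.* Let $L=t_0y/n$ and $b=(n/m)\mu(f>L)$. Since $\nu(f>L)\le\mu(f>L)/L$, we have
$$b\le\frac{nK}m\left(\frac{mb}{nL}\right)^\alpha=\left(\frac by\right)^\alpha.$$
As $y>1$, this forces $b<1$. Then either $b=0$ or $b\le b^{1-\alpha}\le y^{-\alpha}$. This holds for every $y>1$, so
$$\frac nm\int\ln_+\frac fL\,d\mu=\frac nm\int_L^\infty\mu(f>r)\frac{dr}r\le\frac{y^{-\alpha}}\alpha .$$
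Theorem 5.1 now gives the tail bound. To bound the expectation, truncate the tail bound at one and integrate it against $2\,dy/y$. □

## 6. An Example

The measure in [12, Theorem 8.6] lives on a hemisphere and is singular along the equator, so its systems are always feasible. We move the edge of the support to a parallel on or below the equator. The depth of this parallel will be chosen to put the system at its feasibility threshold.

**Example 1.** Let $\alpha\in(0,1]$, $K\ge7$, $\theta\in[0,1]$ and $d=m-1$. Let $Y$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $U$ be independent of $Y$ and uniform on $[0,1]$, and put $H=(7U/K)^{1/\alpha}\in[0,1]$. Define $\mu_\theta$ to be the law of
$$\frac{(Y,\,H-\theta)}{|(Y,\,H-\theta)|}.$$

**Lemma 6.1.** *The measure $\mu_\theta$ belongs to $\mathscr M(\alpha,K)$, and its smoothness parameter is $\alpha$.*

*Proof.* The measure $\nu$ is the law of $(Y,T)/|(Y,T)|$, where $T$ is independent of $Y$ and has Student's distribution with $d$ degrees of freedom. The density of $T$ is $c_d(1+x^2/d)^{-(d+1)/2}$, with $c_d\ge1/\pi$. On $[-1,1]$ it is at least $1/(2\pi)>1/7$.

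The density of $H$ is nonincreasing on $(0,\infty)$. So for Borel sets $B\subseteq\mathbb R$,
$$\mathrm P[H-\theta\in B]\le\tfrac K7\,\big|B\cap[-1,1]\big|^\alpha\le K\,\mathrm P[T\in B]^\alpha .$$
Apply this conditionally on $Y$ and use Jensen's inequality to obtain $\mu_\theta\in\mathscr M(\alpha,K)$. For small $r$, the band corresponding to $0\le H\le r$ has $\mu_\theta$-measure $Kr^\alpha/7$ and $\nu$-measure of order $r$. Hence no larger exponent is possible. □

## 7. Tightness of the Bound

**Theorem 7.1.** *Let $\alpha\in(0,1]$, $n\ge3m$ and $7\le K\le e^n$. There is a $\theta=\theta(\alpha,K,n,m)\in[0,1]$ such that, for rows with law $\mu_\theta$,*
$$\mathrm E\Big[\ln_+\frac{t_0}{\mathscr C(A)}\Big]\lesssim\frac1\alpha .$$
*Together with Corollary 5.4, this proves (1.2).*

The proof compares $\rho(A)$ with the value of a linear program. Generate the rows from pairs $(Y_j,U_j)$, numbered so that $U_1\le\dots\le U_n$. The $Y_j$ remain i.i.d. and independent of the $U_j$. Put
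$$\varepsilon:=\Big(\frac{7m}{nK}\Big)^{1/\alpha},\qquad h_j:=\frac{H_j}\varepsilon=\Big(\frac{nU_j}m\Big)^{1/\alpha}.$$
Let $\mathscr S$ be the probability simplex in $\mathbb R^n$. By linear programming duality,
$$\Phi:=\min\Big\{\sum_j\lambda_jh_j:\lambda\in\mathscr S,\ \sum_j\lambda_jY_j=0\Big\}=\max_{a\in\mathbb R^d}\min_j\big(h_j+\langle a,Y_j\rangle\big)\tag{7.1}$$
whenever the minimisation problem is feasible. In that case $\varepsilon\Phi\in[0,1]$.

**Lemma 7.2.** *If (7.1) is feasible, then $|\rho(A)|\le|\varepsilon\Phi-\theta|/\sqrt d$.*

*Proof.* Let $x_j=(Y_j,H_j-\theta)$, so that $|x_j|\ge\sqrt d$. An optimal $\lambda$ gives $\sum_j\lambda_jx_j=(0,\varepsilon\Phi-\theta)$. If $\rho(A)>0$, pairing this with a maximiser for $\rho(A)$ gives $\rho(A)\sqrt d\le|\varepsilon\Phi-\theta|$.

An optimal $a$ gives a vector $u=(a,1)$ with $|u|\ge1$ and $\langle x_j,u\rangle\ge\varepsilon\Phi-\theta$ for all $j$. Hence $\rho(A)\ge-|\varepsilon\Phi-\theta|/\sqrt d$. □

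**Lemma 7.3.** *There is an absolute constant $m_0$ with the following property. For $m\ge m_0$ and $n\ge3m$, there are a number $\Phi_0\in[0,C^{1/\alpha}]$ and an event $\mathscr G$ of probability at least $1-C/m$ such that (7.1) is feasible on $\mathscr G$ and*
$$\mathrm E\big[|\Phi-\Phi_0|;\mathscr G\big]\le C^{1/\alpha}/\sqrt m .$$

*Proof.* We take $\mathscr G$ to be the intersection of three events.

(a) *The heights are regular.* Write $U_j=S_j/S_{n+1}$, where the $S_j$ are partial sums of independent standard exponential variables. Put
$$\Xi=\frac1m+\sup_{j\ge1}\frac{|S_j-j|}{j+m}.$$
Doob's inequality gives $\mathrm E[\max_{j\le2^lm}(S_j-j)^2]\le2^{l+2}m$. Summing over dyadic blocks, we find $\mathrm E[\Xi^2]\lesssim1/m$. The first event is $\{\Xi\le\frac1{20}\}$. On it, $|S_{n+1}/n-1|\le2\Xi$, and therefore
$$|nU_j-j|\le4\Xi\,(j+m)\le\tfrac12(j+m)\qquad(j\le n).\tag{7.2}$$

(b) *The first $3m$ points surround the origin.* The second event is
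$$\min_{j\le3m}\langle a,Y_j\rangle\le-|a|/40\qquad\text{for all }a\in\mathbb R^d.\tag{7.3}$$
Write $Y_j=\sqrt d\,G_j/|G_j|$, where the $G_j$ are the rows of a standard Gaussian $3m\times d$ matrix $G$. Let $\mathscr T$ be the set of nonnegative unit vectors in $\mathbb R^{3m}$, and let $g$ be standard Gaussian in $\mathbb R^{3m}$. Gordon's inequality [11] states that
$$\mathrm E\Big[\min_{|a|=1}\max_{\lambda\in\mathscr T}\langle\lambda,Ga\rangle\Big]\ge\mathrm E\Big[\max_{\lambda\in\mathscr T}\langle\lambda,g\rangle\Big]-\sqrt d.$$
The right side is $(\sqrt{3/2}-1+o(1))\sqrt m$, and the min-max is a $1$-Lipschitz function of $G$. So for large $m$, Gaussian concentration shows that with probability at least $1-e^{-cm}$ the min-max is at least $\sqrt m/10$ and all $|G_j|\le2\sqrt d$. Since $\sum_j\lambda_j\le\sqrt{3m}$ on $\mathscr T$, this implies (7.3).

(c) *Dependences are spread out.* The third event is that (4.3) holds for the $Y_j$, with $\ell_j^2=1+j/m$. We have $\mathrm P[\langle Y_j,w\rangle\ge t]\le e^{-t^2/2}$ and $\sum_je^{-\ell_j^2}\le m$. By Lemma 4.3, this event has probability at least $1-e^{-cm}$.

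Now work on $\mathscr G$. By (7.3), the origin lies in the convex hull of $Y_1,\dots,Y_{3m}$. So (7.1) is feasible, and $0\le\Phi\le h_{3m}\le6^{1/\alpha}$. Again by (7.3), an optimal $a$ satisfies $|a|\le R:=40\cdot6^{1/\alpha}$.

By (7.2), $(1+j/m)^{1/\alpha}\le4^{1/\alpha}(1+h_j)$. An optimal $\lambda$ therefore satisfies
$$\sum_j\lambda_j(1+j/m)^{1/\alpha}\le48^{1/\alpha}.\tag{7.4}$$
Jensen's inequality gives $\sum_j\lambda_j\ell_j\le48$. Then (4.3) gives $|\lambda|\le C_2/\sqrt m$ for an absolute constant $C_2\ge1$.

Let $\mathscr D$ be the deterministic set of all $\lambda\in\mathscr S$ that satisfy (7.4) and $|\lambda|\le C_2/\sqrt m$. On $\mathscr G$,
$$\Phi=\min_{\lambda\in\mathscr D}\Big(\sum_j\lambda_jh_j+R\Big|\sum_j\lambda_jY_j\Big|\Big).$$
Indeed, the optimal $\lambda$ shows that the right side is at most $\Phi$, and the optimal $a$ shows that it is at least $\Phi$. On the whole probability space, define
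$$\tilde\Phi:=\min_{\lambda\in\mathscr D}\Big(\sum_j\lambda_j(j/m)^{1/\alpha}+R\Big|\sum_j\lambda_jY_j\Big|\Big),\qquad\Phi_0:=\mathrm E[\tilde\Phi].$$
Testing with the uniform vector on the first $m$ indices gives $0\le\Phi_0\le1+R$.

By (7.2) and the mean value theorem, $|h_j-(j/m)^{1/\alpha}|\le C^{1/\alpha}\Xi\,(1+j/m)^{1/\alpha}$ on $\mathscr G$. With (7.4), this gives $|\Phi-\tilde\Phi|\le C^{1/\alpha}\Xi$ on $\mathscr G$.

Finally, $\tilde\Phi$ is an $(RC_2/\sqrt m)$-Lipschitz function of $(Y_1,\dots,Y_n)$. The sphere of radius $\sqrt d$ in $\mathbb R^d$ has spectral gap $(d-1)/d\ge\frac12$, and so does any product of copies of it. The Poincaré inequality gives $\operatorname{Var}\tilde\Phi\le2R^2C_2^2/m$. Since $\mathrm E[\Xi]\lesssim m^{-1/2}$, the lemma follows. □

*Proof of Theorem 7.1.* If $m<m_0$, set $\Phi_0=0$ and $\mathscr G=\emptyset$. In all cases choose
$$\theta=\min(1,\varepsilon\Phi_0).$$
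Let $t_1=m/\varepsilon=7^{-1/\alpha}t_0$ and $\Psi=\ln_+(t_1/\mathscr C(A))$. It suffices to show that $\mathrm E[\Psi]\lesssim1/\alpha$. When (7.1) is feasible we have $\varepsilon\Phi\in[0,1]$, so Lemma 7.2 gives
$$t_1/\mathscr C(A)\le\sqrt{2m}\,|\Phi-\Phi_0|.\tag{7.5}$$
By Lemma 7.3 and Jensen's inequality, $\mathrm E[\Psi;\mathscr G]\le\ln(1+C^{1/\alpha})\lesssim1/\alpha$.

To treat the complement of $\mathscr G$, extend $(Y_j)$ to an infinite i.i.d. sequence. Let $M$ be the first $j$ for which $0\in\operatorname{conv}(Y_1,\dots,Y_j)$. Wendel's formula [17] states that
$$\mathrm P[M>j]=2^{1-j}\sum_{k<d}\binom{j-1}k.$$
Hence $\mathrm E[M]=2d+1\le2m$. Since $n\ge3m$, Hoeffding's inequality gives $\mathrm P[M>n]\le e^{-n/18}$.

On $\{M\le n\}$ we have $0\le\Phi\le h_M$, so that $|\Phi-\Phi_0|\le(C+nU_M/m)^{1/\alpha}$. As $M$ is independent of the $U_j$, we also have $\mathrm E[nU_M/m;M\le n]\le2$. By (7.5) and Jensen's inequality,
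$$\mathrm E[\Psi;\mathscr G^c,\,M\le n]\le\mathrm P[\mathscr G^c]\ln\sqrt{2m}+C/\alpha\lesssim1/\alpha .$$

On $\{M>n\}$ we use only $\mathscr C(A)\ge1$ and $K\le e^n$. They give $\Psi\le\ln t_1\le\alpha^{-1}\ln(nK)\le2n/\alpha$. This event contributes at most $2ne^{-n/18}/\alpha\lesssim1/\alpha$. □

## 8. Finite Expectation in the Case $\alpha=0$

Call a density $f^*$ a *rearrangement* of $f$ if $\nu(f^*>L)=\nu(f>L)$ for all $L$. Membership of $\mathscr M(\alpha,K)$ is invariant under rearrangement. The next theorem gives the weakest hypothesis with this invariance that keeps the expectation finite.

**Theorem 8.1.** *Let $m,n\ge2$, and let $f$ be the density of a probability measure $\mu$ on $\mathrm S^{m-1}$. Then $\mathrm E[\ln\mathscr C(A)]$ is finite for every rearrangement of $f$ if and only if*
$$\int_1^\infty\mu(f>L)^2\,\frac{dL}L<\infty.\tag{8.1}$$

*Proof.* Condition (8.1) is invariant under rearrangement. If it holds, apply Proposition 5.2 with $L=\sqrt t$ and integrate against $dt/t$ over $[1,\infty)$.

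Suppose that it fails. Let $f^*$ be the rearrangement that is a nonincreasing function of the distance to the pair of poles $\pm e_m$. For $L>1$, the set $\{f^*>L\}$ consists of two antipodal caps. Their total $\nu$-measure is at most $1/L$, so their Euclidean radius is at most $r=C_mL^{-1/(m-1)}$, where $C_m$ depends only on $m$.

Draw the rows from $f^*$. Consider the event that $a_1$ lies in the first cap, $a_2$ lies in the second, and every row has a nonnegative first coordinate. By symmetry, its probability is $2^{-n-2}\mu(f>L)^2$. On this event, testing with $u=e_1$ gives $\rho(A)\ge0$, while $\rho(A)\le|a_1+a_2|/2\le r$. Thus
$$\mathrm P\big[\mathscr C(A)\ge L^{1/(m-1)}/C_m\big]\ge2^{-n-2}\mu(f>L)^2 .$$
Integrating against $dL/L$ shows that $\mathrm E[\ln\mathscr C(A)]=\infty$. □

**Corollary 8.2.** *Let $m,n\ge2$. If $\int f(\ln_+f)^{1/2}d\nu<\infty$, then $\mathrm E[\ln\mathscr C(A)]<\infty$. There is a density with $\int f(\ln_+f)^pd\nu<\infty$ for all $0<p<\frac12$ and $\mathrm E[\ln\mathscr C(A)]=\infty$.*

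*Proof.* The integral in (8.1) equals $\mathrm E[\min(\ln_+f(a_1),\ln_+f(a_2))]$. This is at most $(\int f(\ln_+f)^{1/2}d\nu)^2$, which proves the first claim.

For the second, choose a density with $\nu(f>L)=L^{-1}(\ln L)^{-3/2}$ for all large $L$. Then $\mu(f>L)\sim2(\ln L)^{-1/2}$. So the stated integrals are finite while (8.1) fails, and the rearrangement $f^*$ has the required properties. □

## 9. Conclusions

For $n\ge3m$ and $7\le K\le e^n$, the largest geometric mean of $\mathscr C(A)$ that the hypothesis $\mu\le K\nu^\alpha$ allows is $m(nK/m)^{1/\alpha}$, up to a factor depending only on $\alpha$. Up to that factor, it is attained by a rotationally symmetric measure whose support ends at a parallel placed at the feasibility threshold. At smoothness zero, the limit of finite expectation is set by a different configuration, a pair of antipodal poles. We leave open whether densities bounded by $K$ always satisfy the linear tail bound $\mathrm P[\mathscr C(A)>t]\lesssim nK/t$.

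## 10. Appendix

*Proof of Lemma 4.3.* Choose $p\ge\max(1,14eC_0)$ so large that $\kappa:=e^{-p}$ satisfies $32\sqrt{p\kappa}\le\frac3{16}$. Call an index set $S$ *cheap* if $\sum_{i\in S}\ell_i^2\le\kappa m$.

*Step 1: a uniform estimate.* We show that the following holds with probability at least $1-e^{-p\kappa m}$. For every cheap $S$, every $w\in\operatorname{span}\{X_i:i\in S\}$ and every $\lambda\ge0$ vanishing on $S$,
$$\sum_i\lambda_i|\langle w,X_i\rangle|\le8\sqrt p\,|w|\Big(\sum_i\lambda_i\ell_i+\sqrt{\kappa m}\,|\lambda|\Big).\tag{10.1}$$

The hypothesis implies that, for a fixed unit vector $w$,
$$\sum_i\mathrm E[e^{-\ell_i^2}]\le2C_0m,\qquad\sum_i\mathrm E\big[e^{-\ell_i^2+\langle w,X_i\rangle^2/4}\big]\le4C_0m .$$
Since $\ell_i\ge1$, we also have $e^{-p\ell_i^2}\le e\kappa\,e^{-\ell_i^2}$. Put $r_i=\max(0,|\langle w,X_i\rangle|-2\sqrt p\,\ell_i)$. Then
$$e^{r_i^2/4}\le1+e^{\langle w,X_i\rangle^2/4-p\ell_i^2}.$$
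For a fixed $S$, independence and Markov's inequality therefore give
$$\mathrm P\Big[\sum_{i\notin S}r_i^2>12p\kappa m\Big]\le\exp\big((4eC_0-3p)\kappa m\big).\tag{10.2}$$

For each $S$, condition on the pairs indexed by $S$. Apply (10.2) to the points of a $\frac12$-net of the unit sphere of $\operatorname{span}\{X_i:i\in S\}$, chosen to have at most $5^{\#S}$ points. The expected total number of net points belonging to cheap sets is at most
$$\mathrm E\Big[\sum_{S\text{ cheap}}5^{\#S}\Big]\le e^{p\kappa m}\prod_i\big(1+5\,\mathrm E[e^{-p\ell_i^2}]\big)\le\exp\big((p+10eC_0)\kappa m\big).$$
So, outside an event of probability at most $e^{-p\kappa m}$, we have $\sum_{i\notin S}r_i^2\le12p\kappa m$ for all cheap $S$ and all their net points $w$. By the Cauchy-Schwarz inequality, (10.1) then holds at the net points with $4$ in place of $8$. Its left side is a seminorm in $w$, so passing from the net to the sphere costs a factor of at most two.

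*Step 2: removal of the small coefficients.* Assume (10.1). Let $\lambda\ge0$, $T=\sum_i\lambda_i\ell_i$ and $b=\sum_i\lambda_iX_i$. We may suppose that $0<T<\infty$. Put
$$S=\{i:\lambda_i\ge T\ell_i/(\kappa m)\},\qquad w=\sum_{i\in S}\lambda_iX_i,$$
and write $\lambda_S,\lambda_{S^c}$ for the two parts of $\lambda$. Then $S$ is cheap and $|\lambda_{S^c}|^2\le T^2/(\kappa m)$. Apply (10.1) in the identity $|w|^2=\langle w,b\rangle-\sum_{i\notin S}\lambda_i\langle w,X_i\rangle$. This gives
$$|w|\le|b|+16\sqrt p\,T.\tag{10.3}$$

*Step 3: the large coefficients cannot cancel.* Let $D^2=\sum_{i\in S}\lambda_i^2|X_i|^2$, so that $D\ge\sqrt m\,|\lambda_S|/2$. Let $I$ be a uniformly random subset of $S$, and put $w_I=\sum_{i\in I}\lambda_iX_i$. The set $I$ is cheap, and $\sum_{i\in S}\lambda_i\ell_i\le\sqrt{\kappa m}\,|\lambda_S|$. So (10.1) gives
$$|\langle w_I,w-w_I\rangle|\le16\sqrt{p\kappa m}\,|\lambda_S|\,|w_I|\le\tfrac3{16}D\,|w_I|.$$
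Averaging over $I$ alone, we have
$$\mathrm E_I\langle w_I,w-w_I\rangle=\tfrac14(|w|^2-D^2),\qquad\mathrm E_I|w_I|^2=\tfrac14(|w|^2+D^2).$$
If $|w|<D/2$, the first average has absolute value greater than $\frac3{16}D^2$, while $\mathrm E_I|w_I|\le D$. This is a contradiction. Hence $|w|\ge D/2\ge\sqrt m\,|\lambda_S|/4$.

Combining this with (10.3), we obtain
$$\sqrt m\,|\lambda|\le4|w|+\kappa^{-1/2}T\le4|b|+\big(64\sqrt p+\kappa^{-1/2}\big)T,$$
which is (4.3). □
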